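# Characterizing and Testing Regular Plane Graph Grammars

Claude

*Autonomous unpublished manuscript*

**Abstract.** The plane graph grammars (PGG) of Eyraud, Janodet, Oates and Papadopoulos were designed as a two-dimensional analogue of context-free grammars. We ask on which graphs they actually go beyond finite-state power, and show that there is a single cause: two vertices joined by arbitrarily many disjoint paths. Without such pairs, and in particular on graphs of bounded degree, every PGG language is definable in monadic second-order logic. With them, some decoration of the faces makes the language non-definable, and some decoration makes inclusion undecidable. Which case holds can be read off the grammar in polynomial time. In the regular case, we characterize the generated languages, prove closure under intersection and difference, and show that inclusion and equivalence are 2EXPTIME-complete. Finally, substitutability, the property under which these grammars are learned, is undecidable even for graphs of degree at most four.

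**Keywords:** Plane graphs, graph grammars, monadic second-order logic, substitutability.

## 1. Introduction

Context-free graph grammars inherit the difficulties of context-free string grammars, since a string is a labeled path. Their languages are not closed under intersection, and their equivalence problem is undecidable. Restricting attention to connected graphs of bounded degree helps with parsing [13], but not with these problems. The search for *regular* graph grammars, whose languages are definable in monadic second-order logic (MSO), has therefore concentrated on restricting the form of the rules [3, 5, 7].

Eyraud, Janodet, Oates and Papadopoulos [9] introduced plane graph grammars in order to extend the learning of substitutable languages [6] to drawings of graphs. A non-terminal of such a grammar is a face, and a rule subdivides it. They established a context-freeness theorem, a binary normal form and a parser in the style of CYK. These results suggest that PGG behave like context-free grammars in general.

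One feature sets them apart, however. The boundary of a non-terminal is a cycle, and this cycle is still present in the generated graph. The graph thus retains a trace of its derivation. This leads to our question: *on which graphs are plane graph grammars more than finite-state devices?*

We give an exact answer. A PGG language is regular, and stays so however a PGG decorates its faces, if and only if the number of internally disjoint paths between two vertices is bounded (Theorem 4.3). The condition can be tested on the grammar in polynomial time. It can also be stated with the $k$-rank that [9] uses to measure the cost of parsing: either the $k$-rank grows at most linearly for every $k$, or it grows at least quadratically for some $k$, and the first case is the regular one.

We call the grammars satisfying this condition *tame*. They include every PGG that generates graphs of bounded degree. We characterize their languages (Theorem 4.4) and determine the complexity of comparing them (Theorem 4.6).

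One might then expect to be able to test the learning hypothesis of [9] on a tame grammar, as one can for a regular string language by inspecting its syntactic monoid. We prove that this is impossible (Theorem 5.3).

Section 2 contains the preliminaries. Section 3 defines tame grammars and compares them with earlier formalisms. Section 4 proves the dichotomy and its consequences, Section 5 deals with substitutability, and Section 6 discusses the results. One lower bound is deferred to Appendix A.

## 2. On plane graphs

Plane graphs are finite, connected and loopless. They are considered up to isomorphisms that preserve the orientation and the outer face. Parallel edges are allowed, and a cycle of length two counts as 2-connected. A *dart* is an edge with a direction, and $|G|$ is the number of darts of $G$.

### 2.1. Discs and concatenation

**Definition 2.1. (Disc)**
A *disc* is a plane graph obtained from a 2-connected plane graph, its *skeleton*, by attaching trees inside the inner faces. The outer cycle of a disc $D$ is denoted $\partial D$, and its length is the *perimeter* of $D$. A *tile* is a disc with one inner face.

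The trees play the role of terminal labels. A cycle is *rooted* if one of its vertices is distinguished, which numbers its vertices $1,2,\dots$ counterclockwise. A disc is rooted if its outer cycle is.

For a cycle $\gamma$ of a disc $G$, the *pattern* $G[\gamma]$ consists of $\gamma$ and everything inside it. The *$k$-rank* of $G$ is its number of patterns of perimeter $k$, that is, its number of cycles of length $k$.

A path that runs inside $\gamma$ and meets it exactly in its two distinct ends *splits* $\gamma$ into two cycles $\gamma_1$ and $\gamma_2$. We then call $G[\gamma]$ a *concatenation* $G[\gamma_1]\diamond G[\gamma_2]$. For rooted discs, the operation is specified by its *shape*: the plane graph $\gamma_1\cup\gamma_2$ with the roots of its three cycles. By 2-connectivity, every disc other than a tile is a concatenation.

A *context* $C$ is a disc with a distinguished inner face, the *hole*, which is rooted and contains no tree. If $P$ is a rooted disc of the right perimeter, $C\odot P$ is the result of gluing $P$ into the hole, root on root.

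### 2.2. Logic

We view a plane graph as a structure whose elements are its darts. It has a relation for the opposite dart, a relation for the next dart along a face, and a predicate for the darts of the outer face. MSO can then speak of vertices, edges, faces and sets of them. It can also say that a face lies inside a cycle, since this means that the face cannot be reached from the outer face without crossing the cycle. A set of plane graphs is *definable* if it consists of the plane graphs satisfying some MSO sentence.

The *$q$-type* of a rooted disc is the set of MSO sentences of quantifier depth at most $q$ that it satisfies, with the darts of its outer cycle as constants. For a context, the constants are the darts of the cycle bounding the hole. There are finitely many $q$-types for each perimeter.

**Lemma 2.2.** The $q$-type of $D_1\diamond D_2$ is computable from the shape and the $q$-types of $D_1$ and $D_2$. The truth in $C\odot P$ of a sentence of depth at most $q$ is computable from the $q$-types of $C$ and $P$.

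**Proof:**
Both operations take a disjoint union, delete some constants, and redefine the relations between constants. Disjoint unions and quantifier-free operations act computably on $q$-types [8, Chapter 5]. □

### 2.3. Local connectivity

**Definition 2.3. (Local connectivity)**
The *local connectivity* $\kappa(G)$ is the largest number of internally disjoint paths joining two distinct vertices of $G$.

It is at most the maximum degree, and for a disc it depends only on the skeleton. Bounding it bounds the number of all short paths, disjoint or not.

**Lemma 2.4.** Let $\kappa(G)\le\kappa$ and $\mu=(2\kappa)^{2k}$. Two distinct vertices of $G$ are joined by at most $\mu$ paths of length at most $k$. Hence every edge lies on at most $\mu$ cycles of length at most $k$.

**Proof:**
Let $p_\ell$ be the largest number of paths of length $\ell$ between two distinct vertices. Clearly $p_1\le\kappa$. Given $u\neq v$, Menger's theorem, applied after deleting the edges $uv$, gives a set of at most $\kappa$ vertices that meets the interior of every other $u$–$v$ path. Thus
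$$p_\ell\le\kappa\sum_{i=1}^{\ell-1}p_i\,p_{\ell-i}\qquad(\ell\ge2).$$
By induction $p_\ell\le c_{\ell-1}\kappa^{2\ell-1}$, where $c_j\le4^j$ is the $j$-th Catalan number. Summing over $\ell\le k$ gives the bound. □

## 3. The grammars for regular plane graph languages

### 3.1. Plane graph grammars

We use the binary normal form of [9, Section 4.1].

**Definition 3.1. (Plane graph grammar [9])**
A PGG $\mathcal G$ has finitely many *non-terminals*, each with a *rank*, some of which are *axioms*. It has finitely many rules of two kinds:

- *lexical rules* $N\to T$, where $T$ is a rooted tile of perimeter $\mathrm{rank}(N)$;
- *productions* $N\to N_1\diamond N_2$, each with a shape that matches the three ranks.

A non-terminal $N$ derives the tiles of its lexical rules. For each of its productions, it also derives $D_1\diamond D_2$ whenever $N_1$ derives $D_1$ and $N_2$ derives $D_2$. The language $L(\mathcal G)$ consists of the discs derived from axioms, with roots forgotten.

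A derivation of $G$ is recorded by a *parse*. This is a binary tree in which each node $t$ carries a non-terminal and a rooted cycle $\gamma_t$ of $G$. The cycle of an inner node splits into those of its children, and the cycle of a leaf bounds a tile.

We assume that grammars are *reduced*, meaning that every non-terminal occurs in a parse of some graph of the language. As for strings, this is achieved in polynomial time, and the same procedure decides emptiness.

When writing grammars, we allow a right-hand side to be any rooted disc in which some tree-free faces are rooted and carry non-terminals. Splitting it repeatedly, naming the pieces and eliminating unit rules restores the normal form in polynomial time.

The next lemma is the classical filtering argument [8].

**Lemma 3.2.** From a PGG $\mathcal G$ and an MSO sentence $\varphi$, one can compute a PGG for $\{G\in L(\mathcal G):G\models\varphi\}$.

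**Proof:**
Let $q$ be the depth of $\varphi$. Pair each non-terminal with a $q$-type, propagate the types through the rules by Lemma 2.2, and keep the axioms whose type contains $\varphi$. □

A production may join two vertices that are already adjacent, which is why we allow parallel edges. Discarding the graphs that are not simple leaves a PGG language, by Lemma 3.2. The constructions of Section 5 and Appendix A use simple graphs only.

### 3.2. Tame grammars

Informally, a grammar is tame if no recursion keeps hold of two vertices.

**Definition 3.3. (Tame grammar)**
The *pair graph* of $\mathcal G$ has a node $(N,i,j)$ for each non-terminal $N$ and all distinct $i,j\le\mathrm{rank}(N)$. It has an arc from $(N,i,j)$ to $(N',i',j')$ if, in some production of $N$, vertices $i$ and $j$ of $N$ are vertices $i'$ and $j'$ of an occurrence of $N'$ on the right-hand side. The grammar is *tame* if its pair graph is acyclic.

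Tameness can clearly be tested in polynomial time.

**Lemma 3.4.** If $\mathcal G$ is tame and has $m$ non-terminals, all of rank at most $k$, then $\kappa(G)\le 3k\,2^{mk^2}$ for every $G\in L(\mathcal G)$.

**Proof:**
Take a parse of $G$. Give a leaf $t$ the bag $V(\gamma_t)$, and give a node with children $t_1,t_2$ the bag $V(\gamma_{t_1})\cup V(\gamma_{t_2})$. A vertex that occurs both in the subtree of $t$ and outside it lies on $\gamma_t$. We therefore have a tree decomposition of the skeleton, with bags of size at most $2k$, in which the bags of $t$ and its parent intersect in $V(\gamma_t)$.

Fix distinct vertices $u,v$ of the skeleton, and let $S$ be the subtree of nodes whose bags contain both. If $S$ is empty, some $V(\gamma_t)$ avoids $u$ and $v$ and separates them, so there are at most $k$ disjoint paths.

Otherwise, every node of $S$ except the top one has $u$ and $v$ on its cycle. A descending path of such nodes gives a path in the pair graph. Hence $S$ has at most $mk^2$ levels and fewer than $2^{mk^2}$ nodes.

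Every $u$–$v$ path of length at least two has an inner vertex in a bag of $S$. If it did not, the bags meeting its interior would all lie in one component of the parse minus $S$. Both $u$ and $v$ would occur in that component, and therefore in its node adjacent to $S$, a contradiction. Finally, every edge $uv$ lies on the cycle of a leaf in $S$, and each cycle has at most two such edges. So there are at most $(2k+2)|S|$ disjoint paths. □

A grammar that is not tame produces a simple repetitive structure. A *lune* is a disc with two distinguished outer vertices, its *poles*, that divide its outer cycle into two *sides* of equal length. Gluing one side of a lune along an equally long arc of the outer cycle of a rooted disc gives a rooted disc of the same perimeter, in which the other side replaces that arc.

**Lemma 3.5.** If $\mathcal G$ is not tame, there are a context $C_0$, a rooted disc $D_0$, edge-disjoint arcs $A_1,\dots,A_s$ of $\partial D_0$ with $s\ge1$, and lunes $\Lambda_1,\dots,\Lambda_s$ with the following property. If $D_n$ is obtained from $D_0$ by gluing $n$ successive copies of $\Lambda_t$ along $A_t$ for every $t$, then $C_0\odot D_n\in L(\mathcal G)$.

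**Proof:**
Follow a cycle of the pair graph through a node $(N,i,j)$, and complete the derivations of all the side branches. Then $N$ derives a rooted context $K$ whose hole carries $N$. This context has at least one other inner face, and vertices $i,j$ of its outer cycle are vertices $i,j$ of its hole.

Write $\sigma(p)=p'$ if vertex $p$ of the outer cycle is vertex $p'$ of the hole. This partial injection preserves the cyclic order and fixes $i$, so it is increasing for the linear order that starts at $i$. The orbit of a position that is not fixed is therefore strictly monotone, and it leaves the domain within $r=\mathrm{rank}(N)$ steps. Nesting $r$ copies of $K$ replaces $\sigma$ by $\sigma^r$. We may thus assume that the two cycles share only fixed positions, of which there are at least two.

Between consecutive fixed positions, the arcs of the two cycles have equal length. They either coincide in a single edge or bound a lune. These lunes contain all the inner faces of $K$ except the hole, so there is at least one. Let $D_0$ be derived from $N$, and let $C_0$ be derived from an axiom with $N$ in its hole. Then $D_n$ is $D_0$ surrounded by $n$ copies of $K$. □

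### 3.3. Tame grammars and related formalisms

Courcelle [7] introduced regular graph grammars, together with the method of proving definability by recovering a derivation in MSO. Chimes, Iosif and Zuleger [5] extended his class, and Iosif and Zuleger [12] showed that the method is complete for hyperedge replacement and counting MSO. Bozga, Iosif and Zuleger [3] proved that inclusion is EXPTIME-complete for regular grammars of series-parallel graphs.

We also follow Courcelle's method. The difference is that the conditions of [3, 5, 7] restrict how a grammar is written, whereas tameness turns out to depend only on the skeletons that are generated. Bounded degree gives no such guarantee for hyperedge replacement, even when faces have bounded length. For instance, the cylinders made of $n$ rings marked $a$ followed by $n$ rings marked $b$ form a non-definable hyperedge-replacement language. By Proposition 4.1 below, no PGG generates them.

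For strings, Hopcroft [11] determined the context-free languages whose inclusion in a given context-free language is decidable. The last condition of Theorem 4.3 is in the same spirit.

## 4. Properties of tame grammars

### 4.1. Regularity

When each edge lies on boundedly many short cycles, a whole parse can be written on the graph using a finite alphabet. This holds for an arbitrary grammar, tame or not.

**Proposition 4.1.** From a PGG $\mathcal H$ and an integer $\kappa$, one can compute an MSO sentence $\varphi$ such that every plane graph satisfying $\varphi$ is in $L(\mathcal H)$, and every $G\in L(\mathcal H)$ with $\kappa(G)\le\kappa$ satisfies $\varphi$.

**Proof:**
Let $k$ bound the ranks, let $\mu$ be as in Lemma 2.4, and call a cycle *short* if its length is at most $k$. An *item* is a tuple $(N,d_1,\dots,d_r)$ in which $r=\mathrm{rank}(N)$ and the darts $d_1,\dots,d_r$ go counterclockwise round a cycle.

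The sentence guesses, for every dart $d$, a color $\chi(d)$ among $(k\mu)^2+1$ colors and a set $\lambda(d)$ of tuples $(N,c_2,\dots,c_r)$, where the $c_i$ are colors. This requires finitely many set variables. An item is *selected* if
$$(N,\chi(d_2),\dots,\chi(d_r))\in\lambda(d_1).$$
The sentence states that:

1. some selected item consists of an axiom and the boundary of the outer face;
2. every selected item either bounds a tile as prescribed by a lexical rule, or splits into two selected items as prescribed by a production.

Items and tiles have bounded size, so these conditions are expressible. If they hold, induction on the number of enclosed faces shows that the non-terminal of each selected item derives the part of the graph bounded by its cycle. The graph is then in $L(\mathcal H)$.

Conversely, let $G$ have a parse and satisfy $\kappa(G)\le\kappa$. Say that two distinct edges *conflict* if they lie on short cycles that have an edge in common. By Lemma 2.4, an edge conflicts with at most $(k\mu)^2$ others. Color the edges greedily so that conflicting edges differ, and give each dart the color of its edge. Record each item of the parse in the set $\lambda$ of its first dart.

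A selected item has the same non-terminal, first dart and colors as some item of the parse. Their two cycles share an edge, so on these cycles equal colors mean equal edges. The selected items are therefore exactly those of the parse, and both conditions hold. □

**Corollary 4.2.** If $\mathcal G$ is tame, then $L(\mathcal G)$ is effectively definable. For any PGG $\mathcal H$, one can then compute PGG for $L(\mathcal G)\cap L(\mathcal H)$ and $L(\mathcal G)\setminus L(\mathcal H)$.

**Proof:**
Take $\kappa$ from Lemma 3.4 and apply Proposition 4.1 to $\mathcal G$. Then apply it to $\mathcal H$, and filter $\mathcal G$ by $\varphi$ or $\neg\varphi$ using Lemma 3.2. □

For the converse we must allow the faces to be relabeled. Indeed, the graphs $K_{2,n}$ form a definable language, although their faces can spell any context-free language. Say that $L'$ is *based on* $L$ if every graph of $L'$ has the same skeleton as some graph of $L$.

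**Theorem 4.3. (Dichotomy)**
For a PGG $\mathcal G$ with language $L$, the following are equivalent.

1. $\mathcal G$ is tame.
2. $L$ has bounded local connectivity.
3. For every $k$, the $k$-rank of the graphs $G\in L$ is $O(|G|)$.
4. Every PGG language based on $L$ is definable.
5. For every PGG language $L'$ based on $L$, there is an algorithm that decides, given a PGG $\mathcal H$, whether $L'\subseteq L(\mathcal H)$.

If they fail, then for some $k$ the $k$-rank is $\Omega(|G|^2)$ on an infinite subset of $L$.

**Proof:**
Lemma 3.4 shows that (1) implies (2), and Lemma 2.4 that (2) implies (3). Under (2), every language based on $L$ has bounded local connectivity, so Proposition 4.1 gives (4). Together with Lemma 3.2, it also gives a grammar for $L'\setminus L(\mathcal H)$. Testing this grammar for emptiness gives (5).

Now suppose that (1) fails, and apply Lemma 3.5. The graph $C_0\odot D_n$ has size $O(n)$. Its copies of $\Lambda_1$ have the same poles $u,v$, and their sides are $n+1$ internally disjoint paths of a common length $\ell$. These paths form $\binom{n+1}2$ cycles of length $2\ell$. Hence (2) and (3) fail, and the last assertion holds.

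For the remaining conditions, delete all trees from $C_0$, $D_0$ and the lunes. To *mark* a lune by $a$, $b$ or $\#$ is to attach a path of length $1$, $2$ or $3$ inside it, at a fixed pole. For $\Lambda_1$ we use the pole $u$. The *strip* of a nonempty word $w$ consists of copies of $\Lambda_1$ marked by the letters of $w$ and glued side by side.

Gluing two strips is a concatenation of a fixed shape. So the strips of a context-free language are generated by reading a grammar in Chomsky normal form as a PGG with non-terminals of rank $2\ell$.

*Condition (4) fails.* We define a PGG language $L'$ based on $L$. If $s=1$, glue the strip of $a^nb^n$ to $D_0$ and put the result in $C_0$. If $s\ge2$, take $C_0\odot D_n$, and mark the copies of $\Lambda_1$ by $a$ and those of $\Lambda_2$ by $b$.

In both cases, every graph of $L'$ has equally many marks $a$ and $b$, and for each $n\ge1$ some graph of $L'$ has the strip of $a^n$ as a pattern. Suppose a sentence of depth $q$ defines $L'$. Choose $n\ne n'$ such that the strips of $a^n$ and $a^{n'}$ have the same $q$-type. By Lemma 2.2, replacing one by the other gives a graph of $L'$ with unequal numbers of marks, a contradiction.

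*Condition (5) fails.* For $w\in\{a,b\}^+$, let $G_w$ be $C_0\odot D_{|w|+1}$ with its copies of $\Lambda_1$ marked by $\#w$. These graphs form a PGG language $L'$ based on $L$.

Given a context-free language $X\subseteq\{a,b\}^+$, construct a PGG $\mathcal H_X$ for the following graphs. Start from $D_0$, glue any number of copies of $\Lambda_t$ along $A_t$ for each $t\ge2$, glue along $A_1$ the strip of some $\#w$ with $w\in X$, and put the result in $C_0$.

In all these graphs only $u$ carries marks, and reading them round $u$ from $\#$ recovers $w$. Thus $G_w\in L(\mathcal H_X)$ if and only if $w\in X$. It follows that $L'\subseteq L(\mathcal H_X)$ if and only if $X=\{a,b\}^+$, which is undecidable. □

In particular, tameness is a property of the language, and the grammars computed in Corollary 4.2 are tame.

### 4.2. Representable languages

We can now describe the languages of tame grammars without mentioning grammars.

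**Theorem 4.4.** A set $L$ of discs of bounded local connectivity is a PGG language if and only if it is definable, has bounded tree-width, and has faces of bounded length, the outer face included.

**Proof:**
A PGG has finitely many tiles and axioms, so its faces have bounded length. The decomposition in the proof of Lemma 3.4 bounds the tree-width, and Proposition 4.1 gives definability.

For the converse, recall that a *carving* of a graph is a tree whose leaves are the vertices of the graph and whose other nodes have degree three. Each edge of the tree defines a cut, and the *width* is the size of the largest such cut. We use three known facts:

- the tree-widths of a plane graph and its dual differ by at most one [2];
- graphs of bounded degree and bounded tree-width have carvings of bounded width [1];
- a 2-connected graph has a carving of minimum width in which both sides of every cut are connected [15].

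Apply them to the dual of the skeleton of $G\in L$. This dual is 2-connected and has bounded degree. We obtain a carving whose cuts are cycles of $G$, of length at most some $k$ that depends only on $L$.

At an inner node of the carving, the union of the three cycles has exactly three faces, each bounded by a cycle. It is thus 2-connected, and by Euler's formula it consists of three internally disjoint paths. Rooted at the outer face, the carving therefore builds $G$ from tiles by concatenations of perimeter at most $k$.

Consider the grammar with one non-terminal for each rank up to $k$, all of them axioms, all possible productions, and lexical rules for the finitely many tiles occurring in $L$. Its language contains $L$. Filtering it by a sentence that defines $L$ gives a grammar for $L$. □

### 4.3. An inclusion algorithm

Passing through logic gives poor complexity bounds. We avoid this by keeping only the part of the CYK table that lies near the boundary.

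Let $\mathcal G$ be tame, let $\mathcal H$ be arbitrary, and let $k$ bound the ranks of both. Paths and cycles of length at most $k$ are *short*. The *collar* $R(D)$ of a rooted disc $D$ is the union of the short paths that join two distinct vertices of $\partial D$. It contains $\partial D$. The *summary* of $D$ consists of the rooted plane graph $R(D)$ and the set of pairs $(N,\gamma)$ such that $\gamma$ is a rooted cycle of $R(D)$ and $N$ derives $D[\gamma]$ in $\mathcal H$.

**Lemma 4.5.** The summary of $D=D_1\diamond D_2$ is computable from the shape and the summaries of $D_1$ and $D_2$.

**Proof:**
Let $R=R(D_1)\cup R(D_2)$, and let $\pi$ be the path shared by $D_1$ and $D_2$. Consider a short path with distinct ends on $\partial D_1\cup\partial D_2$. Cutting it at every vertex of $\partial D_1\cup\partial D_2$ shows that it lies in $R$. Hence $R(D)\subseteq R$, and $R(D)$ can be found within $R$.

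Call a cycle *crossing* if it lies in neither $D_1$ nor $D_2$. A non-crossing cycle of $R$ lies in $R(D_1)$ or $R(D_2)$, so its entries are known. A short crossing cycle $\gamma$ meets $\pi$ in at least two vertices. It is therefore a union of two paths of the above kind, and lies in $R$. It does not bound a tile.

Suppose that a path $\rho$ splits this $\gamma$ into short cycles $\gamma_1,\gamma_2$. If one of them is crossing, then $\rho\subseteq R$. Otherwise one lies in $D_1$ and the other in $D_2$, so $\rho\subseteq\pi\subseteq R$. In both cases $\gamma_1$ and $\gamma_2$ lie in $R$.

The entries of the crossing cycles are thus obtained by closing the known entries under the productions of $\mathcal H$, inside $R$. It remains to restrict the table to $R(D)$. □

**Algorithm 1: Inclusion test**

```
Input: a tame PGG G and a PGG H
S ← { (N, summary of T) : N → T is a lexical rule of G }
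repeat
    foreach production N → N1 ⋄ N2 of G and (N1, s1), (N2, s2) in S do
        add (N, s1 ⋄ s2) to S, using Lemma 4.5
until S is unchanged
return TRUE iff, for every (N, s) in S with N an axiom of G,
    s pairs an axiom of H with some rooting of its outer cycle
```

**Theorem 4.6.** Whether $L(\mathcal G)\subseteq L(\mathcal H)$, for $\mathcal G$ tame and $\mathcal H$ arbitrary, is decidable in doubly exponential time. Inclusion and equivalence of tame grammars are 2EXPTIME-complete, even for bounded rank and graphs of tree-width two.

**Proof:**
By Lemma 4.5, Algorithm 1 computes exactly the summaries of the discs derived from each non-terminal of $\mathcal G$, so it is correct.

These discs are subgraphs of members of $L(\mathcal G)$. By Lemma 3.4, the number $\mu$ of Lemma 2.4 is therefore at most exponential in a polynomial of the input size. A collar has at most $k^3\mu$ edges, each on at most $\mu$ short cycles. So a summary has an encoding of exponential length, which can be made canonical by a traversal from the root. There are doubly exponentially many summaries, and each composition takes exponential time.

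The lower bound is proved in Appendix A. □

## 5. Testing substitutability

### 5.1. Substitutable plane graph languages

With roots in place of gluing functions, the learning hypothesis of [9] reads as follows.

**Definition 5.1. (Substitutability [9])**
A language $L$ is *substitutable* if, for all contexts $C,C'$ and rooted discs $P,Q$,
$$C\odot P,\ \ C\odot Q,\ \ C'\odot P\in L\quad\Longrightarrow\quad C'\odot Q\in L.$$

Regularity lets us check this condition one perimeter at a time.

**Proposition 5.2.** Given a tame grammar and an integer $r$, one can decide whether the implication holds for all $P,Q$ of perimeter $r$.

**Proof:**
Let $q$ be the depth of a sentence defining the language $L$. That a graph has a pattern, or a context, of a given $q$-type is an MSO property. By Lemma 3.2 we can therefore list the types that occur in $L$. By Lemma 2.2 it suffices to check the implication on these types. □

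**Theorem 5.3.** It is undecidable whether the language of a given tame PGG is substitutable, even if all its graphs are simple and have degree at most four.

The proof uses three languages, each substitutable on its own. Their graphs consist of two halves glued along a long cycle. The union fails to be substitutable exactly when some graph of the first language shares one half with the second language and the other half with the third.

### 5.2. The construction

We reduce from the modified Post correspondence problem. An instance consists of non-erasing morphisms $g,h:I^*\to A^*$ and an index $0\in I$. It asks whether $g(0x)=h(0x)$ for some $x\in(I\setminus\{0\})^*$. We may assume that $A$ and $I$ are disjoint, and that $g(0)$ and $h(0)$ have length at least two and begin with a letter $\vdash$ that occurs nowhere else.

Let each letter of $A$ carry any subset of four flags: $g$-first, $g$-last, $h$-first and $h$-last. The exception is $\vdash$, which always carries exactly the two "first" flags. A *$g$-block* for $i$ is a flagged copy of $g(i)$ in which exactly the first letter is $g$-first and exactly the last is $g$-last. Put
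$$X_g=\{u_0u_1\cdots u_n\,\#\,i_n\cdots i_1i_0\ :\ n\ge0,\ i_0=0,\ i_1,\dots,i_n\ne0,\ u_t\text{ a }g\text{-block for }i_t\},$$
and define $X_h$ likewise. The instance has a solution if and only if $X_g\cap X_h\neq\emptyset$.

Let $X$ be the set of words over this alphabet that begin with $\vdash$, end with $0$, and have no other occurrence of these two letters.

We first work on the sphere, with labeled faces. For $w=a_1\cdots a_N\in X$, draw a cycle made of a left *rail* $x_0\cdots x_N$, a right rail $y_0\cdots y_N$, and two *rungs*, from $x_0$ to $y_0$ and from $x_N$ to $y_N$. Every rung is a path of length two. The cycle bounds a front and a back hemisphere, which we fill with four kinds of *halves*.

- $F(w)$ fills the front. Add a rung from $x_t$ to $y_t$ for $0<t<N$. The $t$-th face, called a *cell*, is labeled $(F,a_t)$.
- $B(w)$ fills the back in the same way, with labels $(B,a_t)$.
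- $Z_g(w)$, for $w\in X_g$, fills the back. For $0\le t\le n+1$, let the factor $u_t\cdots u_n\#i_n\cdots i_t$ be $a_{p+1}\cdots a_q$. Join $x_p$ to $x_q$ by the $t$-th left *chord*, and $y_p$ to $y_q$ by the $t$-th right chord. Chords are paths of length three. On each side, the face between chords $t$ and $t+1$ is labeled $(g,\text{side},u_t,i_t)$, and the innermost face is labeled $(g,\text{side},\#)$. The remaining *closing face* is bounded by the two rungs and the two chords numbered $0$, and is labeled $g$.
- $Z_h(w)$, for $w\in X_h$, is built likewise from $h$ and fills the front.

Define
$$L_1=\{F(w)\cup B(w):w\in X\},$$
$$L_2=\{F(w)\cup Z_g(w):w\in X_g\},\qquad L_3=\{Z_h(w)\cup B(w):w\in X_h\}.$$
In $L_1$ and $L_2$ the outer face is the cell $(F,\vdash)$, of length six. In $L_3$ it is the closing face, of length ten. The label of the outer face is thus given by its length.

Every other label is coded by a pendant path, whose length is specific to the label, attached to a specified inner vertex of a rung or chord of the face. A labeled tile then has no nontrivial rotation. The graphs are simple and have degree at most four.

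Each graph is a sequence of rings between two caps. In $L_1$, a ring consists of the two cells of one letter. In $L_2$ and $L_3$, it consists of the cells of $u_t$ and $i_t$ and the two faces that join them. There are finitely many possible rings, so a PGG that adds one ring at a time generates $L=L_1\cup L_2\cup L_3$. This grammar is tame by Theorem 4.3.

### 5.3. Proof that the reduction is correct

Within one $L_i$, either half of a graph determines the other.

**Lemma 5.4.** If $C\odot P$ and $C\odot Q$ are in $L_i$, and $C$ contains a half of one of them, then $P=Q$. If $C\odot P$ and $C'\odot P$ are in $L_i$, and $P$ contains a half of one of them, then $C=C'$.

**Proof:**
A half spells its whole word, either along the cells from $\vdash$ to $0$, or along the left faces from the closing face to the innermost one. The two graphs therefore have the same word and are isomorphic.

The isomorphism fixes, without rotation, the cell $0$ or the innermost left face of the common half. The faces of the common part are connected through shared edges, so the isomorphism is the identity on that part. It thus identifies the two remaining parts, roots included. □

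**Lemma 5.5.** Each $L_i$ is substitutable.

**Proof:**
We first describe $L_i$ by local conditions. Direct the rails and chords by increasing index, and the rungs from left to right. Color the edges as follows:

- a rail edge, by its side and its letter;
- an edge of a rung, by its position in the rung and by whether the rung is the first, the last, another rung of $F$, or another rung of $B$;
- an edge of a chord, by its position in the chord, its side, and whether the chord is numbered $0$.

Within $L_i$, the label of a face determines the directions and colors of its edges. Because of the flags, it also determines the degrees of its vertices in the skeleton.

Consider discs whose faces have labels used in $L_i$, with the outer face labeled as in $L_i$. Call such a disc *legal* if adjacent faces agree on directions and colors, and every vertex has the degree prescribed by each face around it. We claim that every legal disc is in $L_i$.

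Take $i=2$ or $i=3$. There is a closing face: it is the outer face, or lies across the first rung of the outer face. We explore the disc from there. At each stage we have reached a left chord, a right chord and two rungs joining their ends, and exactly one edge is unexplored at each of the four ends.

Beyond the left chord lies a left face. Suppose it carries a block $u$ and an index $j$. By the colors, cells with the letters of $u$ and the letter $j$ lie across its rail edges. By the degrees, the first cell of $u$ and the cell $j$ are attached to the two known rungs, and consecutive cells of $u$ share a rung. By the degrees again, the face beyond the right chord runs along the right rails of these cells. Its block agrees with $u$ up to the letter flagged as last, so it also carries $u$ and $j$. We have explored one ring and reached the next stage.

If instead the left face is an innermost one, the same argument finds the cell $\#$ and the innermost right face, and the exploration ends. This must eventually happen. Indeed, each left face has a unique predecessor, and that of the first is the closing face, so no left face is met twice.

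For $i=1$, start from the outer cell. The colors and degrees force a cell $(B,\vdash)$ that shares its first rung and both rail edges. At each later stage, the cells beyond the two current rungs share both rail edges, and hence their letter. The exploration ends with two cells $0$, which also share their last rung.

In each case we obtain a label-preserving map from a member of $L_i$ to the legal disc that is bijective on each face and around each vertex. This is a covering of the sphere, hence an isomorphism. The claim follows.

Now let $C\odot P$, $C\odot Q$ and $C'\odot P$ be in $L_i$. If $C$ or $C'$ has no inner face besides its hole, then $P$ contains a half, and $C=C'$ by Lemma 5.4. Otherwise, in each context a labeled inner face shares an edge with the outer face. The edges of the outer face have distinct colors, so the context alone determines how that face is colored.

It remains to check that $C'\odot Q$ is legal along the boundary of the hole. On an edge, $C'$ agrees with $P$, which agrees with $C$, which agrees with $Q$. At a vertex, a face of $C$ prescribes the same degree in $C\odot P$ and $C\odot Q$, so $P$ and $Q$ have equally many edges there. A face of $P$ shows the same for $C$ and $C'$. The vertex thus has the same degree in all four graphs. Hence $C'\odot Q$ is legal and belongs to $L_i$. □

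**Proof of Theorem 5.3:**
Suppose $w\in X_g\cap X_h$. Take $C=F(w)$, $C'=Z_h(w)$, $P=B(w)$ and $Q=Z_g(w)$. The three premises of Definition 5.1 hold. But $C'\odot Q$ has faces of both kinds $Z_g$ and $Z_h$, so it is not in $L$.

Suppose now that $X_g\cap X_h=\emptyset$. Let $C\odot P\in L_i$, $C\odot Q\in L_j$ and $C'\odot P\in L_l$. Two different languages among $L_1,L_2,L_3$ have at most one kind of half in common. So if $j\ne i$, then $C$ lies within one half of $C\odot P$, and $P$ contains the other. Likewise, if $l\ne i$, then $P$ lies within one half, and $C$ contains the other. There are four cases.

- If $j=i$ and $l=i$, then $C'\odot Q\in L_i$ by Lemma 5.5.
- If $j=i$ and $l\ne i$, then $Q=P$ by Lemma 5.4, so $C'\odot Q\in L_l$.
- If $j\ne i$ and $l=i$, then $C'=C$ by Lemma 5.4, so $C'\odot Q\in L_j$.
- If $j\ne i$ and $l\ne i$, then $C$ and $P$ are the two halves, and both are of kinds shared with another language. Hence $C=F(w)$ and $P=B(w)$ for some $w$, with $j=2$ and $l=3$. This gives $w\in X_g\cap X_h$, a contradiction.

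So $L$ is substitutable if and only if the instance has no solution. □

## 6. Discussion

The context-free behavior of plane graph grammars comes entirely from long strips of lunes between two poles. Without them, a parse can be stored on the graph with a finite alphabet. This covers all meshes and subdivisions of bounded degree. Their CYK tables have linear size, even when their total number of patterns is exponential.

Theorem 4.3 concerns all the languages based on a set of skeletons. Whether one particular non-tame language is definable is undecidable, since strips encode strings and the regularity of a context-free language is undecidable [10].

Theorem 5.3 does not affect the convergence of a learner that is promised a substitutable target. It shows that the promise cannot be verified from a grammar, and by Proposition 5.2 the obstacle is the patterns of unbounded perimeter. A derivation never uses such patterns, which suggests requiring substitutability only up to the rank of the grammar.

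The lower bound of Appendix A uses vertices of large degree. We leave open the exact complexity of equivalence when the degree is fixed and the rank is not.

## A. Proof of the lower bound in Theorem 4.6

We adapt the method of Meyer and Stockmeyer [14], in which errors in a computation are located by repeated doubling. One grammar generates candidate computation trees, and the other generates trees that contain an error.

**Computations.** Alternating exponential space equals 2EXPTIME [4]. Fix an alternating machine for a 2EXPTIME-complete language in which every non-accepting configuration has two successors. On a given input, its configurations are words of length $M=2^n$ over a fixed alphabet $\Gamma$, where $n$ is polynomial in the input length.

Read a word over $\Gamma^3$ as a triple $(c,c_0,c_1)$ of words over $\Gamma$. A *candidate* is a finite full binary tree whose nodes carry such words, of length $M$, subject to the following conditions:

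- at the root, $c$ is the initial configuration;
- at a leaf, $c$ is accepting;
- at an inner node, either $c$ is universal and $c_0,c_1$ are its successors, or $c$ is existential and $c_0=c_1$ is one of its successors.

Apart from the length, these conditions are checked by finite automata of polynomial size. An *error* is a position at which the word $c_e$ of an inner node differs from the word $c$ of its child $e$, for some $e\in\{0,1\}$. The input is accepted if and only if some candidate has no error.

**Codes.** A *lens* is a lune of perimeter four, drawn with a top pole and a bottom pole. Write $D\cdot D'$ for two lenses glued side by side.

To form the lens $\langle D,D'\rangle$, identify the bottom pole of $D$ with the top pole of $D'$. Then join the two remaining poles by a path of length two on the left, and by another on the right. This creates two hexagonal faces. The left one has three *sides* of length two: the new left path, the left side of $D$, and the left side of $D'$.

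A letter is coded by a quadrilateral tile with a path attached to its top pole, the length of the path identifying the letter. Let $\bot$ be the bare quadrilateral. A leaf with word $w$ is coded by $w\cdot\bot$. An inner node with word $w$, whose subtrees have codes $D_0$ and $D_1$, is coded by $w\cdot\langle D_0,D_1\rangle$. At odd depths, $w$ is written in reverse.

Codes are simple graphs of tree-width two. A code determines its tree: the top pole is the only outer vertex that carries pendant paths, and the paths of length two between the poles separate the factors.

Moving away from a left hexagon, one reads the lenses of the parent from right to left, and those of both children from left to right. Because of the reversals, the three lenses at equal distance from the hexagon hold the same position of the three words. An error is thus a mismatched triple of letters at equal distance from a left hexagon.

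**The grammar $\mathcal G$.** Take the automata above and their reversals. For each pair of states and each $j\le n$, introduce a non-terminal for the words of length $2^j$ that lead from the first state to the second. Its rules concatenate two words of length $2^{j-1}$, or give a letter when $j=0$. With one further non-terminal for the root and one for each parity of depth, we obtain a grammar $\mathcal G$ for the codes of all candidates.

**The grammar $\mathcal H$.** Let $U_0$ and $W_0$ derive every letter. For $j<n$, add the rules
$$U_{j+1}\to U_j\cdot U_j,\qquad W_{j+1}\to W_j\mid W_j\cdot W_j.$$
Then $U_j$ derives the words of length $2^j$, and $W=W_n$ those of length between $1$ and $M$. Arbitrary subtrees, and the final parts of their codes, are given by
$$T\to W\cdot E,\qquad E\to\bot\mid\langle T,T\rangle,\qquad V\to E\mid W\cdot E.$$

Let $H_0$ derive the bare hexagon. Let $H_{j+1}$ rewrite either to $H_j$, or to $H_j$ with a copy of $U_j$ glued on each of its three sides. Then $H_n$ derives a hexagon surrounded by three words of any common length less than $M$.

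A non-terminal $Y$ has one rule for each mismatched triple of letters. Its right-hand side is built from $H_n$ in three steps. First glue the three letters on the three sides. Then glue a copy of $V$ on each of the two sides that belong to the children. Finally add the right-hand path of length two from the top pole to the bottom pole. The axiom $S$ has the rules
$$S\to Y\mid W\cdot Y\mid W\cdot\langle S,T\rangle\mid W\cdot\langle T,S\rangle.$$

Every graph of $L(\mathcal H)$ codes a tree of words that has a mismatched triple at equal distance from some left hexagon. Conversely, every such code whose words have length $M$ is generated. Hence the code of a candidate is in $L(\mathcal H)$ exactly when the candidate has an error.

**Conclusion.** Both grammars have polynomially many rules. Their right-hand sides have bounded size, so their normal forms have bounded rank. Every recursion passes through an argument of $\langle\cdot,\cdot\rangle$, which shares only one vertex with the enclosing outer cycle. Both grammars are therefore tame.

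We have $L(\mathcal G)\subseteq L(\mathcal H)$ if and only if the input is rejected. This inclusion is equivalent to $L(\mathcal G)\cup L(\mathcal H)=L(\mathcal H)$, and the disjoint union of two tame grammars is tame. Since 2EXPTIME is closed under complement, inclusion and equivalence are both 2EXPTIME-hard. □
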